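# The K-partitioning problem: Worst-case relaxations and the limits of extended formulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

With non-positive edge weights, the K-partitioning problem on $n$ nodes is the minimum K-cut problem. For this case, with gaps measured on the weight of the cut, we ask how much the *edge-representative* formulation can gain from additional variables. Its integrality gap is $\Theta(\log(n-K))$. The order is the same for the extended formulation of Alès and Knippel, even with the sub-representative inequalities. The *strengthened triangle inequalities*, which need no new variable, bring the gap down to at most 2.

Our main result is that no extension of moderate size improves this constant. For every $\varepsilon>0$ there is $\gamma>0$ such that, if $\kappa=\min(K,n-K)$ is large enough, every linear formulation with at most $\exp(\kappa^\gamma)$ inequalities has a gap greater than $2-\varepsilon$. No complexity assumption is used.

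**Keywords:** graph partitioning, minimum K-cut, representative variables, integrality gap, extended formulation, nonnegative rank

## 1 Introduction

Let $G=(V,E)$ be the complete graph on $V=\{1,\dots,n\}$, with a weight $w_{ij}$ on each edge. The K-partitioning problem asks for a partition of $V$ into exactly $K$ non-empty *clusters* with the least total weight inside the clusters. We assume that $2\le K\le n-1$ and $w\le 0$. The problem is then to minimize the weight, for $c=-w$, of the edges between clusters. This is the *minimum K-cut problem*.

Alès, Knippel and Pauchet [2] count the clusters by marking the lowest node of each one, called its *representative*. They also use the representative variables to strengthen some triangle inequalities. Alès and Knippel [1] add products of representative and edge variables, and prove that this gives a strictly smaller relaxation. They bound the relaxation values of two node-cluster formulations, but measure those of the edge-representative formulations only numerically.

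Goldschmidt and Hochbaum [11] solve minimum K-cut in polynomial time for fixed $K$, and Saran and Vazirani [21] give a $(2-2/K)$-approximation. Naor and Rabani [18] propose a relaxation with one constraint per spanning tree, whose gap is $2-2/n$ [9,10]. Manurangsi [17] proves that a ratio $2-\varepsilon$ is NP-hard under the Small Set Expansion Hypothesis.

Unconditional bounds on the size of linear programs start with Yannakakis [22]. Chan et al. [7] and Kothari et al. [16] obtain them for constraint satisfaction problems, and Braun et al. [5] derive bounds for cut problems with general demands. These results plant a hard instance among many unused variables. This fails for K-cut, where each unused node provides a cluster at no cost. Brown-Cohen and Raghavendra [6] and Pelleriti and Pokutta [20] avoid unused variables, and semidefinite bounds are obtained in [15,20], but their hard instances rest on constraints with at least three variables. We know of no earlier lower bound on the gap of arbitrary linear formulations of minimum K-cut.

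The work in [1,2] thus offers two ways of improving one formulation: adding variables, and strengthening the triangle inequalities. *Which of them matters in the worst case, and could further extensions do better?* Table 1 gives the answer. The strengthened triangle inequalities alone reach the best constant available to linear formulations of moderate size.

| Formulation | Gap | Result |
|---|---|---|
| $(F_{nc1})$ | at least $n-K+1$ | Remark 3.3 |
| $(F_{nc2})$, $(F_{er})$, $(F_{ext})$ | $\Theta(\log(n-K))$ | Bounds 3.1 and 3.2 |
| $(F_{er})$ with strengthened triangle inequalities | between $2-\frac{2}{n-1}$ and $2$ | Theorem 3.4, Remark 3.5 |
| Any formulation of size at most $\exp(\kappa^\gamma)$, for large $\kappa=\min(K,n-K)$ | greater than $2-\varepsilon$ | Theorem 4.1 |

*Table 1. Worst-case gaps on the weight of the cut, for non-positive weights.*

Section 2 recalls the formulations, and Section 3 determines the quality of their relaxations. Section 4 treats arbitrary formulations. It also shows that, for a fixed number of clusters of equal size, no formulation of polynomial size has a bounded gap. One technical lemma is proved in the Appendix.

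## 2 Formulations

We only state the linear relaxations. We use $d_{ij}=1-x_{ij}$ in place of the edge variable $x_{ij}$ of [1], so that $d_{ij}=1$ when the edge $ij$ is cut, and we set $d_{ii}=0$. The objective is always to minimize $c\cdot d$.

### 2.1 Edge-representative formulations

Variable $r_j$ indicates that $j$ is the lowest node of its cluster. Formulation $(F_{er})$ consists of

$$0\le d_{ij}\le 1,\qquad d_{jk}\le d_{ij}+d_{ik}\qquad\forall i,j,k, \tag{1}$$
$$0\le r_j\le1\quad\forall j,\qquad \sum_{j\in V} r_j=K, \tag{2}$$
$$r_j\le d_{ij}\qquad\forall i<j, \tag{3}$$
$$r_j+\sum_{i<j}(1-d_{ij})\ge1\qquad\forall j. \tag{4}$$

In particular $r_1=1$. Formulation $(F_{ext})$ adds variables $\tilde x_{ij}$, which stand for $r_ix_{ij}$, and replaces (4) by

$$r_j+\sum_{i<j}\tilde x_{ij}=1\qquad\forall j, \tag{5}$$
$$\max(0,r_i-d_{ij})\le\tilde x_{ij}\le\min(r_i,1-d_{ij})\qquad\forall i<j. \tag{6}$$

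These constraints imply (4). The *sub-representative inequalities* of [1] are

$$1-d_{ij}\le\sum_{h\le i}\tilde x_{hj}\qquad\forall i<j, \tag{7}$$

and the *strengthened triangle inequalities* of [2] are

$$r_i\le d_{ij}+d_{ik}-d_{jk}\qquad\forall j<k<i. \tag{8}$$

The implementation in [1] adds (8) to both formulations. To separate the effects, we do not count (8) as part of $(F_{er})$ or $(F_{ext})$. We denote $(F_{er})$ with (8) by $(F_{er}^{\triangle})$.

### 2.2 Node-cluster formulations

Variable $z_i^k$ indicates that node $i$ is in cluster $k\in\{1,\dots,K_{max}\}$. Both formulations contain $0\le d\le 1$ and

$$|z_i^k-z_j^k|\le d_{ij}\le2-z_i^k-z_j^k\qquad\forall ij\in E\quad\forall k, \tag{9}$$
$$z\ge0,\qquad\sum_kz_i^k=1\quad\forall i,\qquad z_i^k=0\quad\forall k>i. \tag{10}$$

Formulation $(F_{nc1})$ takes $K_{max}=K$ and adds $\sum_iz_i^k\ge1$ for all $k$. Formulation $(F_{nc2})$ takes $K_{max}=n$ and adds $z_j^i\le z_i^i$ for all $i<j$, together with $\sum_iz_i^i=K$.

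### 2.3 Arbitrary linear formulations

A *linear formulation* is a polyhedron $Q$ with an affine map $d:Q\to\mathbb R^E$ whose image contains the cut vector of every K-partition. It may depend on $n$ and $K$ in any way, but not on $c$. Its *size* is its number of inequalities.

Let $\mathrm{opt}(c)$ be the least weight of a K-cut, and let $\mathrm{lp}(c)$ be the infimum of $c\cdot d$ over $Q$. The *gap* is the least $\alpha$ such that $\mathrm{opt}(c)\le\alpha\,\mathrm{lp}(c)$ for all $c\ge0$, and is infinite if there is none. Since $c$ is arbitrary, an upper bound on the gap holds for every numbering of the nodes.

## 3 Quality of the linear relaxations

### 3.1 Without the strengthened triangle inequalities

Constraints (3) say that $r_j$ is at most the distance from $j$ to the lower nodes. This distance is the cost paid for $j$ by the greedy algorithm for online Steiner trees, which loses a logarithmic factor [14]. The next two bounds adapt this phenomenon. Let $s=\lfloor\log_2(n-K)\rfloor$.

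**Bound 3.1** *The gaps of $(F_{er})$, $(F_{ext})$ and $(F_{nc2})$ are at most $8(s+2)$.*

**Proof.** We only use (1)–(3) and $r_1=1$. For $(F_{nc2})$, these hold after setting $r_j=z_j^j$ and decreasing $d_{ij}$ to $\max_k|z_i^k-z_j^k|$.

For $j\ge2$, let $\mu_j$ be the least weight of the edges leaving a set whose lowest node is $j$, as in Hao and Orlin [13]. Removing such cuts for $K-1$ distinct nodes separates these nodes from one another and from node 1. Hence $\mathrm{opt}(c)$ is at most the sum of the $K-1$ smallest values $\mu_j$.

For $l\in\{1,\dots,s+2\}$, let $V_l$ be the set of nodes $j\ge2$ with $2^{-l}<r_j\le2^{1-l}$, and let $\rho=2^{-l-1}$. By (3), the nodes of $V_l$ are at mutual distance greater than $2\rho$. Also by (3), every ball of radius at most $\rho$ around $j\in V_l$ has $j$ as its lowest node. Let $f_j(v)=\max(0,\rho-d_{jv})$. Integrating over the radius gives

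$$\rho\,\mu_j\le\sum_{uv\in E}c_{uv}|f_j(u)-f_j(v)|.$$

The functions $f_j$, $j\in V_l$, have disjoint supports. If $f_j(u)$ and $f_{j'}(v)$ are positive with $j\ne j'$, their sum is at most $d_{jj'}-d_{ju}-d_{j'v}\le d_{uv}$. Thus $\sum_{j\in V_l}|f_j(u)-f_j(v)|\le d_{uv}$ in all cases, and

$$\sum_{j\in V_l}r_j\mu_j\le4\,c\cdot d. \tag{11}$$

A node $j\ge2$ outside all the sets $V_l$ has $r_j\le 1/(2(n-K)+1)$, that is, $r_j\le(1-r_j)/(2(n-K))$. Since $\sum_j(1-r_j)=n-K$, these nodes have total $r$-value at most $1/2$. The sets $V_l$ therefore have total $r$-value at least $K-3/2$. As $r\le1$, the sum of $r_j\mu_j$ over these sets is at least half the sum of the $K-1$ smallest $\mu_j$. Summing (11) over $l$ gives the result. □

**Bound 3.2** *If $n-K\ge16$, the gaps of $(F_{er})$, $(F_{nc2})$ and $(F_{ext})$ with Inequalities (7) are at least $(s+4)/6$.*

**Proof.** We build one point for the three formulations. Let $n'=n-K+2$ and $u=2/(s+4)\le1/4$. Place the nodes $1,\dots,n'$ on a line, in the following order:

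- $p_1=0$, $p_2=-u$ and $p_3=2u$;
- for $l=1,\dots,s$, one node at each of the $2^{l-1}$ odd multiples of $2u/2^l$ in $[0,2u]$;
- all remaining nodes at $0$.

Set $d_{ij}=|p_i-p_j|$ for $i,j\le n'$, and $d_{ij}=1$ on the other edges. Let $\delta_h(j)=\min_{i\le h}d_{ij}$. The non-zero $z$ variables are among the following:

- $z_j^1=1-d_{1j}$ for $j\le n'$;
- $z_2^2=u$, and $z_j^2=p_j/2$ for the other $j\le n'$;
- $z_j^h=\frac12(\delta_{h-1}(j)-\delta_h(j))$ for $3\le h\le n'$ and $j\le n'$;
- $z_j^j=1$ for $j>n'$.

Finally, set $r_j=z_j^j$ and $\tilde x_{hj}=z_j^h$ for $h<j$.

For $3\le j\le n'$ and $2\le i\le j$, the sum telescopes to $\sum_{h\le i}z_j^h=1-\delta_i(j)/2$. This gives (5), (7) and (10), the other cases being immediate.

Each function $j\mapsto z_j^h$ is 1-Lipschitz for $d$. This gives (3), the lower bound in (6) and the first inequality in (9).

For $3\le h\le n'$ and $j\le n'$, the triangle inequality gives
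$$2z_j^h=\max(0,\delta_{h-1}(j)-d_{hj})\le\delta_{h-1}(h)=2r_h.$$
The inequality $z_j^h\le r_h$ is clear in the other cases. For $2\le h\le n'$ we have $r_h\le u$, and the distances on the line are at most $3u$. Since $4u\le1$, the upper bounds in (6) and (9) follow for these $h$. For $h=1$ they follow from $z_j^1=1-d_{1j}$ and (1), and they are immediate when a node greater than $n'$ is involved.

Each level $l$ contributes $u/2$ to $\sum_jr_j$. Hence $\sum_{j=2}^{n'}r_j=2u+su/2=1$, and $\sum_jr_j=K$.

Now let $c$ be 1 on a path through $1,\dots,n'$ in the order of their positions, and 0 elsewhere. Its support has $K-1$ components, so $\mathrm{opt}(c)=1$, while $c\cdot d=3u=6/(s+4)$. □

**Remark 3.3** *The gap of $(F_{nc1})$ is at least $n-K+1$.*

**Proof.** Let $U=\{2,K+1,\dots,n\}$. Set $z_k^k=1$ for $k\notin U$, and $z_i^2=1-z_i^1=1/|U|$ for $i\in U$. Take $d_{ij}=\max_k|z_i^k-z_j^k|$. This point is feasible. If $c$ is 1 on a path through $\{1\}\cup U$ starting at node 1, and 0 elsewhere, then $\mathrm{opt}(c)=1$ and $c\cdot d=1/|U|$. □

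### 3.2 The strengthened triangle inequalities

Inequalities (8) are what is needed to map the nodes, one after another, into a tree in which node $i$ receives a new branch of length $r_i$. The insertion step is the classical ball-intersection argument of Aronszajn and Panitchpakdi [3].

**Theorem 3.4** *Let $(d,r)$ be feasible for $(F_{er}^\triangle)$. There is a random K-partition in which each node $i$ is a representative with probability exactly $r_i$, and each edge $ij$ is cut with probability at most $2d_{ij}$. In particular, the gap of $(F_{er}^\triangle)$ is at most 2.*

**Proof.** We build metric trees $T_1\subseteq\dots\subseteq T_n$ and points $p_i\in T_i$ such that $\mathrm{dist}(p_j,p_k)\le2d_{jk}$ for all $j,k$. Let $T_1=\{p_1\}$.

Given $T_{i-1}$, consider for each $j<i$ the closed ball with centre $p_j$ and radius $2d_{ij}-r_i$. This radius is non-negative by (3). By (8),

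$$(2d_{ij}-r_i)+(2d_{ik}-r_i)\ge2d_{jk}\ge\mathrm{dist}(p_j,p_k),$$

so the balls intersect pairwise. They are subtrees, and thus have a common point. Attach there a new segment $I_i$ of length $r_i$, and let $p_i$ be its other end. Then $\mathrm{dist}(p_i,p_j)\le2d_{ij}$ for all $j<i$.

We now use systematic sampling. Lay $I_2,\dots,I_n$ end to end on $[0,K-1]$, draw $U$ uniformly in $(0,1)$, and mark the points $U,U+1,\dots,U+K-2$. Almost surely, no mark is an end or an attachment point of a segment. Segment $I_i$ receives one mark with probability $r_i$, and none otherwise. Removing the marks from $T_n$ leaves $K$ components. We group the nodes $j$ according to the component of $p_j$.

A mark on $I_i$ separates $p_i$ from $T_{i-1}$, and so makes $i$ the lowest node of its component. With node 1, this gives $K$ such nodes. Every component therefore contains a node, and there is no other representative. Finally, the expected number of marks between $p_i$ and $p_j$ is $\mathrm{dist}(p_i,p_j)\le2d_{ij}$. □

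**Remark 3.5** *For every $K$, the gap of $(F_{er}^\triangle)$ is at least $2-\frac2{n-1}$.*

**Proof.** Let $\theta=(K-1)/(n-2)$. Set $d_{ij}=\theta$ and $d_{in}=\theta/2$ for distinct $i,j<n$. Set $r_1=1$, $r_n=0$, and $r_i=\theta$ otherwise. This point satisfies (1)–(4) and (8). For unit weights on the star centred at $n$, its cost is $(n-1)\theta/2$ and the optimum is $K-1$. □

## 4 Arbitrary extended formulations

Formulation $(F_{er}^\triangle)$ has $O(n^3)$ inequalities. We now show that its constant cannot be improved by any formulation of moderate size.

**Theorem 4.1** *For every $\varepsilon>0$ there exist $\gamma>0$ and $\kappa_0$ with the following property. If $\kappa=\min(K,n-K)\ge\kappa_0$, then every linear formulation of size at most $\exp(\kappa^\gamma)$ has a gap greater than $2-\varepsilon$.*

In particular, a formulation of polynomial size cannot have gap $2-\varepsilon$ once $\kappa\ge(\log n)^{2/\gamma}$ and $n$ is large.

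The proof uses graphs in which isolating $K-1$ nodes is nearly optimal, but in which these nodes appear locally to be adjacent to one another, which would halve the cost. We show that a small formulation is misled by some relabelling of such a graph.

### 4.1 Notations

Fix $q\ge2$ and let $W=\{1,\dots,m\}$. A *labelled graph* $H$ is a simple graph on $W$ with labels $\varphi_{uv}=-\varphi_{vu}\in\mathbb Z_q$ on its $M$ edges. Its *lift* is the graph on $W\times\mathbb Z_q$ joining $(u,a)$ to $(v,a+\varphi_{uv})$, for each edge $uv$ and each $a$. A vector $y\in\mathbb Z_q^W$ *violates* $uv$ if $y_v\ne y_u+\varphi_{uv}$. Let $\mathrm{viol}(y)$ be the number of violated edges.

A *relabelling* $g=(\sigma,t)$ consists of a permutation $\sigma$ of $W$ and a vector $t\in\mathbb Z_q^W$. We write $(g\cdot y)_v=y_{\sigma(v)}+t_v$. Let $H^g$ be the image of the lift under the bijection $(v,a)\mapsto(\sigma(v),a-t_v)$. This bijection sends the nodes $(v,(g\cdot y)_v)$ to the nodes $(v,y_v)$.

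Given an integer $\ell\ge 1$, two distinct vertices are *close* if their distance in $H$ is at most $\ell$. A *$k$-local family* consists of distributions $\mu_T$ on $\mathbb Z_q^T$, for all $T\subseteq W$ with $|T|\le k$, such that:

(i) $\mu_S$ is the marginal of $\mu_T$ whenever $S\subseteq T$;

(ii) if $v\in T$ is close to no vertex of $T$, then under $\mu_T$ its coordinate is uniform and independent of the others.

### 4.2 The instances

**Lemma 4.2** *For $q\ge2$ and $\delta\in(0,1)$ there is $\Delta\ge2$ such that the following holds for all large $m$, with $\ell=\lfloor\ln m/(5\ln\Delta)\rfloor$. There is a labelled graph with $M\ge1$ edges, degrees at most $\Delta$ and no cycle of length at most $2\ell$, such that every partition $\{C_1,C_2,\dots\}$ of its lift cuts at least*

$$\Big(q\Big(1-\sum_i\frac{|C_i|^2}{(qm)^2}\Big)-3\delta\Big)M \tag{12}$$

*edges.*

**Proof.** Let $\lambda=\lceil q^3/\delta^2\rceil$, $\Delta=\lceil16q\lambda/\delta\rceil+1$ and $M_0=\lambda m$. Draw $M_0$ labelled edges independently and uniformly in $W\times W\times\mathbb Z_q$. The number $X(\pi)$ of lifted edges cut by a partition $\pi$ is a sum of $M_0$ independent variables in $[0,q]$. Each has mean $q(1-\sum_i|C_i|^2/(qm)^2)$.

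By Hoeffding's inequality, $|X(\pi)-\mathbb EX(\pi)|>\delta M_0$ has probability at most $2e^{-2qm}$. With probability tending to 1, this happens for none of the $2^{qm}$ bipartitions. For any $\pi$, the value $X(\pi)$ is twice the average of $X$ over the bipartitions obtained by giving random signs to the clusters. Thus $|X(\pi)-\mathbb EX(\pi)|\le2\delta M_0$ for all $\pi$.

Delete every edge with an end of degree greater than $\Delta$. Also delete one edge from each cycle of length at most $2\ell$, including loops and double edges. For a given edge, the other edges have on average at most $4\lambda$ ends at its endpoints. It is therefore deleted by the first rule with probability at most $4\lambda/(\Delta-1)\le\delta/(4q)$. The expected number of short cycles is at most $\sum_{j\le2\ell}(2\lambda)^j\le2m^{2/5}$.

For large $m$, with probability at least $1/2$, at most $\delta M_0/q$ edges are deleted. Each $X(\pi)$ then decreases by at most $\delta M_0$. Since $M\le M_0$, we obtain (12). □

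### 4.3 Local distributions

Local Gaussian solutions of this kind go back to Charikar, Makarychev and Makarychev [8]. We need the exact independence in (ii), which we obtain from the Ihara–Bass identity [4].

**Lemma 4.3** *For $q\ge2$ and $\delta>0$ there is $\eta\in(0,1)$ with the following property. Suppose that $H$ has no cycle of length at most $2\ell$, that $k\ge2$, and that $2k^4\ell^3(1-\eta)^\ell\le\eta$. Then $H$ has a $k$-local family which violates each edge with probability at most $\delta$.*

**Proof.** Let $\rho=1-\eta$ and $\omega=e^{2\pi\mathrm i/q}$. The *phase* of a walk is the product of the numbers $\omega^{\varphi_{uv}}$ along it. Close vertices are joined by a unique path of length at most $\ell$. Define a Hermitian matrix $\Sigma$ on $W$ as follows:

- $\Sigma_{uu}=1$;
- if $u$ and $v$ are close, $\Sigma_{uv}$ is the phase of their path times $\rho^{\mathrm{dist}(u,v)}/(1+\eta)$;
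- $\Sigma_{uv}=0$ otherwise.

We first show that the submatrix $\Sigma_T$ is positive semidefinite when $|T|\le k$. Let $H'$ consist of $T$ and the paths between its close vertices. It has $h\le k^2\ell$ vertices. Let $(A_j)_{uv}$ be the sum of the phases of the non-backtracking walks of length $j$ from $u$ to $v$ in $H'$.

Non-backtracking walks of length at most $\ell$ from a given vertex have distinct ends. Hence at most $h^{\lceil j/\ell\rceil}$ such walks of length $j$ leave a vertex. Since $h\rho^\ell\le1/2$, the absolute row sums of $\sum_{j>\ell}\rho^jA_j$ are at most

$$\ell\sum_{i\ge1}\rho^{i\ell}h^{i+1}\le2\ell h^2\rho^\ell\le\eta. \tag{13}$$

In particular, $S(x)=\sum_{j\ge0}x^jA_j$ converges uniformly on $[0,\rho]$.

Let $N$ be the diagonal matrix of degrees of $H'$. We have $A_1^2=A_2+N$, and $A_jA_1=A_{j+1}+A_{j-1}(N-I)$ for $j\ge2$. Therefore

$$S(x)\big(I-xA_1+x^2(N-I)\big)=(1-x^2)I.$$

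So $S(x)$ is Hermitian and invertible on $[0,\rho]$, and $S(0)=I$. By continuity, $S(\rho)$ is positive definite. By (13), the matrix $\eta I+\sum_{j\le\ell}\rho^jA_j$ is positive semidefinite. Its submatrix on $T$ is $(1+\eta)\Sigma_T$, as required.

Let $(\zeta_v)_{v\in T}$ be a circularly symmetric complex Gaussian vector with $\mathbb E[\bar\zeta_u\zeta_v]=\Sigma_{uv}$. Set $y_v=a$ when $\arg\zeta_v\in[2\pi a/q,2\pi(a+1)/q)$, and let $\mu_T$ be the law of $y$. Conditions (i) and (ii) hold.

An edge $uv$ is violated exactly when $\zeta_u$ and $\omega^{-\varphi_{uv}}\zeta_v$ lie in different sectors. These two standard Gaussians have correlation $(1-\eta)/(1+\eta)$. The probability of violation thus depends only on $q$ and $\eta$, and tends to 0 with $\eta$. □

### 4.4 From local distributions to formulations

The following lemma is proved in the Appendix. It uses only relabellings of $H$, so no unused node is introduced.

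**Lemma 4.4** *Fix $q\ge2$ and $\delta\in(0,1)$. Let $m$ be large and let $\tau$ be an integer with $1\le\tau\le m^{1/8}$. Suppose that $M\ge 1$, that each vertex of $H$ is close to at most $m^{1/4}$ others, and that $H$ has a $2\tau$-local family violating each edge with probability at most $\delta$. If*

$$\frac{\mathrm{viol}(g\cdot y)}M-2\delta=\sum_{i=1}^Ra_i(g)\,b_i(y)\qquad\forall g,y \tag{14}$$

*for non-negative functions $a_i$ and $b_i$, then $R\ge\delta e^{\tau/2}/3$.*

**Lemma 4.5** *For $q\ge2$ and $\delta\in(0,1)$ there is $\gamma>0$ such that the following holds for large $m$ and the graph $H$ of Lemma 4.2. Let $Q$ be a polyhedron with at most $\exp(m^\gamma)$ inequalities. Suppose that points $p_y\in Q$ and affine functions $L_g$ satisfy $L_g(p_y)=\mathrm{viol}(g\cdot y)/M$ for all $g$ and $y$. Then some $L_g$ takes a value less than $2\delta$ on $Q$.*

**Proof.** Take $\eta$ from Lemma 4.3, and let $\gamma=\eta/(50\ln\Delta)$ and $\tau=\lceil m^{2\gamma}\rceil$. Since $(1-\eta)^\ell=O(m^{-10\gamma})$, Lemma 4.3 applies with $k=2\tau$ for large $m$. Moreover $\tau\le m^{1/8}$, and each vertex is close to at most $2\Delta^\ell\le m^{1/4}$ others.

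Suppose that $L_g\ge2\delta$ on $Q$ for all $g$. By Farkas' lemma, $L_g-2\delta$ is, on $Q$, a non-negative constant plus a non-negative combination of the slacks of the inequalities. Evaluating at the points $p_y$ gives (14) with $R\le\exp(m^\gamma)+1$. This contradicts Lemma 4.4 for large $m$. □

**Proof of Theorem 4.1.** Choose $q>\max(9,9/\varepsilon)$, $\delta=1/q$ and $m=\lfloor\kappa/q\rfloor$, and take $H$ from Lemma 4.2. Split $V$ into a copy of $W\times\mathbb Z_q$, a set $Y$ of $K-m-2$ nodes, and a set $Z$ of the remaining $n-K-(q-1)m+2\ge2$ nodes. For a relabelling $g$, let $c^g$ be 1 on the edges of $H^g$, $2M$ on the edges inside $Z$, and 0 elsewhere.

A K-partition which splits $Z$ costs at least $2M$. Any other one has at most $K-m-1$ clusters meeting $Y\cup Z$, and so divides $W\times\mathbb Z_q$ into at least $m+1$ parts. The squares of their sizes sum to at most $(qm-m)^2+m$. By (12),

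$$\mathrm{opt}(c^g)\ge\Big(2-\frac1q-\frac1{qm}-\frac3q\Big)M\ge\Big(2-\frac5q\Big)M\qquad\forall g.$$

For $y\in\mathbb Z_q^W$, let $\pi_y$ be the K-partition formed by $Z$, the singletons of $Y$, the $m$ singletons $\{(v,y_v)\}$, and the rest of $W\times\mathbb Z_q$. In the lift, isolating the nodes $(v,y_v)$ cuts two edges above each violated edge of $H$, and one above each other edge. Hence $\pi_y$ costs $M+\mathrm{viol}(g\cdot y)$ for $c^g$.

Given a formulation, apply Lemma 4.5 with $p_y$ a point representing $\pi_y$ and $L_g=c^g\cdot d/M-1$. If the size is at most $\exp(m^\gamma)$, some $g$ satisfies $\mathrm{lp}(c^g)<(1+2/q)M$. The gap is then at least

$$\frac{2-5/q}{1+2/q}\ge2-\frac9q>2-\varepsilon.$$

As $\kappa^{\gamma/2}\le m^\gamma$ for large $\kappa$, the theorem holds with exponent $\gamma/2$. □

### 4.5 Clusters of equal size

In the *equipartition problem*, each cluster must contain $n/K$ nodes. For $K=2$ this is minimum bisection. Formulations and gaps are defined as in Section 2.3, with equipartitions in place of K-partitions.

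**Theorem 4.6** *For fixed $K\ge2$ and $\alpha\ge1$ there is $\gamma>0$ such that, for all large multiples $n$ of $K$, every linear formulation of the equipartition problem of size at most $\exp(n^\gamma)$ has a gap greater than $\alpha$.*

**Proof.** Take $q=K$, $m=n/K$ and $\delta=1/(8K\alpha)$, with unit weights on $H^g$. By (12), every equipartition costs at least $(q-1-3\delta)M\ge M/2$. The equipartition with clusters $\{(v,y_v+a):v\in W\}$, $a\in\mathbb Z_q$, costs $q\,\mathrm{viol}(g\cdot y)$. By Lemma 4.5, after halving $\gamma$, some $g$ has a relaxation value less than $2\delta qM=M/(4\alpha)$. □

## 5 Conclusion

For non-positive weights, the products $r_ix_{ij}$ and the sub-representative inequalities leave the worst-case gap of the edge-representative formulation logarithmic. The strengthened triangle inequalities reduce it to at most 2. When $\kappa=\min(K,n-K)$ is large, a gap of $2-\varepsilon$ requires more than $\exp(\kappa^\gamma)$ inequalities, whatever variables are added.

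Theorem 4.1 says nothing about bounded $\kappa$ or about semidefinite formulations. Moreover, Bound 3.2 relies on an unfavourable numbering of the nodes. We do not know whether every instance has a numbering for which $(F_{er})$ alone is within a constant factor of the optimum.

## Appendix

We prove Lemma 4.4. Testing a factorization against a signed density, after splitting its factors into well-spread pieces, follows [6,12,16]. Here the permutation $\sigma$ and Condition (ii) together provide the decay of the Fourier coefficients.

For $\alpha\in\mathbb Z_q^J$, let $\chi_\alpha(\xi)=\omega^{\sum_v\alpha_v\xi_v}$ and let $|\alpha|$ be the size of the support of $\alpha$. For a real function $f$ on $\mathbb Z_q^J$, let $W_j(f)=\sum_{|\alpha|=j}|\mathbb E[f\chi_\alpha]|^2$. Expectations are uniform unless stated otherwise.

We use the following form of hypercontractivity [19, Chapter 10]. If $f$ is a real sum of functions of at most $j$ coordinates and $r\ge2$, then $\|f\|_r\le(qr)^{j/2}\|f\|_2$. Now let $f$ take values in $[0,1]$, and let $f_j$ be its Fourier component on the characters with $|\alpha|=j$. Hölder's inequality gives $W_j(f)=\mathbb E[ff_j]\le(\mathbb Ef)^{1-1/r}\|f_j\|_r$. Taking $r=2\tau$, we get

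$$W_j(f)\le(2q\tau)^j(\mathbb Ef)^{2-1/\tau}. \tag{15}$$

**Proof of Lemma 4.4.** Define the real function

$$D=\sum_{|\alpha|\le2\tau}\hat D(\alpha)\chi_\alpha,\qquad\hat D(\alpha)=\mathbb E_{\mu_{\mathrm{supp}\,\alpha}}[\bar\chi_\alpha].$$

We have $|\hat D(\alpha)|\le1$. By (i), $\mathbb E[Df]=\mathbb E_{\mu_T}[f]$ whenever $f$ depends only on a set $T$ of at most $2\tau$ coordinates. Let

$$\Phi(a,b)=\mathbb E_{g,y}[a(g)D(g\cdot y)b(y)].$$

For each $g$, the vector $g\cdot y$ is uniform. Multiplying (14) by $D(g\cdot y)$ and averaging thus gives $\sum_i\Phi(a_i,b_i)\le-\delta$.

Each term of (14) is at most 1, so we may rescale $a_i$ and $b_i$ to take values in $[0,1]$. Such a function $a_i$ is a convex combination of indicator functions. It therefore suffices to prove that, for every set $A$ of relabellings and every $b$ with values in $[0,1]$,

$$\Phi(1_A,b)\ge-3e^{-\tau/2}. \tag{16}$$

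*Small sets.* Fix $\sigma$, and expand $D$ in the average over $t$ and $y$. By the Cauchy–Schwarz inequality and Parseval's identity, this average is at most $\|1_A(\sigma,\cdot)\|_2\|b\|_2$ in absolute value. Hence

$$|\Phi(1_A,b)|\le\mathbb P(A)^{1/2}. \tag{17}$$

*Decomposition.* A *cylinder* with support $F\subseteq W$ is a non-empty set of relabellings obtained by fixing $(\sigma(v),t_v)$ for all $v\in F$. Suppose that $\mathbb P(A)\ge e^{-\tau}$. Choose a cylinder $C$, with support $F$ as large as possible, such that $\mathbb P(A\mid C)\ge e^{|F|}\mathbb P(A)$. The empty support qualifies. The *piece* $B=A\cap C$ satisfies

$$|F|\le\tau,\qquad\mathbb P(B\mid C)\ge e^{-\tau},\qquad\mathbb P(C'\mid B)\le e^{|S|}\,\mathbb P(C'\mid C) \tag{18}$$

for every cylinder $C'$ with support $S$ disjoint from $F$. The last inequality follows from the maximality of $F$.

Remove $B$ from $A$ and repeat. We obtain disjoint pieces and a remainder of probability less than $e^{-\tau}$. By (17), Inequality (16) will follow if each piece satisfies

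$$\mathbb E[D(g\cdot y)b(y)\mid g\in B]\ge-2e^{-\tau}. \tag{19}$$

*Coefficients on a piece.* Permuting and translating the coordinates of $y$ changes $b$ and maps cylinders to cylinders. We may thus assume that $\sigma(v)=v$ and $t_v=0$ on $F$. Let $J=W\setminus F$, fix $y_F$, and write

$$D(y_F,\xi)=\sum_{\alpha\in\mathbb Z_q^J}D_\alpha\chi_\alpha(\xi).$$

Call a set $S\subseteq J$ *linked* if each of its vertices is close to a vertex of $S\cup F$. The coefficients have three properties.

(a) $D_0=q^{|F|}\mu_F(y_F)$. It is non-negative and has mean 1 over $y_F$.

(b) If $|\alpha|\le\tau$, then $D_\alpha=q^{|F|}\,\mathbb E_{\xi\sim\mu_{F\cup\mathrm{supp}\,\alpha}}[1_{\{\xi_F=y_F\}}\bar\chi_\alpha(\xi)]$, so $|D_\alpha|\le D_0$. For all $\alpha$ we have $|D_\alpha|\le q^\tau$, and $D_\alpha=0$ if $|\alpha|>2\tau$.

(c) By (ii), $D_\alpha=0$ unless the support of $\alpha$ is linked.

For $1\le j\le2\tau$, let $P_j$ be the proportion of linked sets among the $j$-subsets of $J$. Draw $j$ vertices of $J$ without replacement. Given the previous draws, a vertex is close to $F$ or to an earlier vertex with probability at most

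$$\frac{3\tau m^{1/4}}{m-3\tau}\le4\tau m^{-3/4}\le1.$$

If the set is linked, this happens at least $j/2$ times, either in the order of the draws or in the reverse order. Thus

$$P_j\le2\cdot2^j(4\tau m^{-3/4})^{j/2}\le(64\tau m^{-3/4})^{j/2}. \tag{20}$$

*Estimate on a piece.* With $y_F$ still fixed, regard $b$ as a function on $\mathbb Z_q^J$ and let $p=\mathbb Eb$. Let $\mathbb E_B$ denote the average over $g\in B$. The conditional value of the left-hand side of (19) is

$$I=pD_0+\sum_{\beta\ne0}\mathbb E[b\chi_\beta]\,\Lambda_\beta,\qquad\Lambda_\beta=\mathbb E_B\big[D_{\beta\circ\sigma}\,h_\sigma(\beta\circ\sigma)\big],$$

where $h_\sigma(\alpha)=\mathbb E_B[\chi_\alpha(t)\mid\sigma]$. Let $N_j=\max_{|\alpha|=j}|D_\alpha|$ and suppose that $|\beta|=j$.

For a $j$-subset $S$ of $J$, the event $\sigma(S)=\mathrm{supp}\,\beta$ is a disjoint union of cylinders with support $S$. By (18), its probability in $B$ is at most $e^j/\binom{|J|}{j}$. So the support of $\beta\circ\sigma$ is linked with probability at most $e^jP_j$. Property (c) and the Cauchy–Schwarz inequality give

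$$|\Lambda_\beta|^2\le N_j^2\,e^jP_j\;\mathbb E_B|h_\sigma(\beta\circ\sigma)|^2. \tag{21}$$

Let $p_\sigma$ be the proportion of vectors $t\in\mathbb Z_q^J$ with $(\sigma,t)\in B$. In $B$, a permutation $\sigma$ has probability proportional to $p_\sigma$. Hence $\mathbb E_B[1/p_\sigma]\le1/\mathbb P(B\mid C)\le e^\tau$. Applying (15) to the indicator of these vectors $t$, and then Jensen's inequality, we obtain

$$\sum_{|\beta|=j}\mathbb E_B|h_\sigma(\beta\circ\sigma)|^2\le(2q\tau)^j\,\mathbb E_B[p_\sigma^{-1/\tau}]\le e\,(2q\tau)^j. \tag{22}$$

Inequality (15) also gives

$$W_j(b)\le(2q\tau)^j(p+e^{-\tau})^{2-1/\tau}\le e\,(2q\tau)^j(p+e^{-\tau})^2. \tag{23}$$

By (20)–(23) and the Cauchy–Schwarz inequality, the terms of $I$ with $|\beta|=j$ have a sum of absolute value at most

$$\theta^jN_j\,(p+e^{-\tau}),\qquad\text{where}\quad\theta=2e^{3/2}q\tau\,(64\tau m^{-3/4})^{1/4}.$$

Since $\tau\le m^{1/8}$, we have $\theta=O(q\,m^{-1/32})$, so $\theta\le1/(3q)$ for large $m$. Then $\sum_{j\ge1}\theta^j\le1$ and $q^\tau\sum_{j>\tau}\theta^j\le e^{-\tau}/2$. Property (b) now gives

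$$I\ge pD_0-(p+e^{-\tau})\Big(D_0+\frac{e^{-\tau}}2\Big)\ge-e^{-\tau}(D_0+1).$$

Averaging over $y_F$ and using (a) proves (19), and hence the lemma. □
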